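\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact asymptotics and consistency of the Langlie procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Langlie procedure is a sequential design for locating the median of a sensitivity distribution from binary trials. Christensen proved in 2024 that its inputs almost surely fail to converge to the median, and concluded that the procedure cannot do without a parametric model. We determine how the inputs behave, under a mild nonparametric assumption. Almost surely, every point of the testing interval is a limit point of the inputs. Nevertheless, the inputs converge to the median in probability. The unbalanced trials, which are responsible for the non-convergence, number asymptotically an explicit constant times $n^{1/4}$. The errors of the inputs, rescaled by $n^{1/4}$, have an empirical distribution which tends to a scaled Student law with three degrees of freedom. Finally, the average of the inputs is strongly consistent. Given a second derivative at the median, it is asymptotically normal at rate $\sqrt n$, with an explicit bias and the variance of the optimally tuned Robbins--Monro procedure.
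\end{abstract}

\section{Introduction}

In a sensitivity test, specimens are exposed one at a time to stimuli $X_1,X_2,\dots$, and each either responds ($Y_n=+1$) or does not ($Y_n=-1$). Given the past, the probability of a response is $F(X_n)$, where $F$ is an unknown distribution function. A common goal is to estimate the median $\xi$ of $F$, and a standard design for doing so is due to \citet{langlie1962}.

The design starts from limits $a<b$ and the input $X_1=(a+b)/2$. We treat two versions of it together, indexed by $m\in\{1,2\}$. Put $S_0=0$ and $S_n=Y_1+\dots+Y_n$. Call the index $n$ \emph{balanced} if $S_i=S_n$ for some $i$ with $m-1\le i<n$, and let $\tau_n$ be the largest such $i$. Then
\begin{equation}\label{eq:rule}
X_{n+1}=\begin{cases}
(X_{\tau_n+2-m}+X_n)/2 & \text{if $n$ is balanced},\\
(a+X_n)/2 & \text{if $n$ is unbalanced and } Y_n=+1,\\
(X_n+b)/2 & \text{if $n$ is unbalanced and } Y_n=-1.
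\end{cases}
\end{equation}
We write $\rho_n$ for the number of unbalanced indices up to $n$.

\begin{remark}
For $m=2$, \eqref{eq:rule} is exactly the rule studied by \citet{christensen2024}, who denotes an unbalanced index by $\tau_n=0$. For $m=1$ it is the traditional form of the rule, which averages with the first input of the balanced block of trials $\tau_n+1,\dots,n$.
\end{remark}

Little theory exists for this design, because the next input can depend on the remote past. \citet{csh2023} analysed a Markovian simplification, and left the convergence of the information matrix for the actual design as an open problem. The closest result to ours is the main theorem of \citet{christensen2024}. He observed that the unbalanced indices are the first visits of $(S_n)$ to new sites, proved that $\rho_n\to\infty$, and deduced that $(X_n)$ converges to any given quantile in $(a,b)$ with probability zero. From this he concluded that the last input is not a consistent estimator, unlike in the procedure of \citet{robbins1951}, and that a parametric model is indispensable.

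In this paper we sharpen that theorem, and show that the obstruction it identifies does not extend to consistency in the usual, weak sense. We assume throughout that
\begin{equation}\label{eq:ass}
0<F(a),\qquad F(b)<1,\qquad a<\xi<b,\qquad F(\xi)=\tfrac12,\qquad f:=F'(\xi)\in(0,\infty).
\end{equation}
The first two conditions are also used in Christensen's proof. The others are additional, and hold for every probit or logistic curve with median in $(a,b)$. Define
\[
H=\frac{(\xi-a)(b-\xi)}{b-a},\qquad \gamma=\Big(\frac{2m\pi^2}{fH}\Big)^{1/4},\qquad \sigma=\frac{\pi}{2f\gamma}.
\]
We prove the following.
\begin{itemize}
\item Almost surely, the set of limit points of $(X_n)$ is all of $[a,b]$ (Theorem~\ref{thm:cluster}).
\item Almost surely, $\rho_n\sim\gamma n^{1/4}$, and the empirical distribution of $i^{1/4}(X_i-\xi)/\sigma$, $i\le n$, tends to the law with density $\frac2\pi(1+z^2)^{-2}$ (Theorem~\ref{thm:law}).
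\item $X_n\to\xi$ in probability (Theorem~\ref{thm:prob}).
\item The average $\bar X_n$ of the first $n$ inputs tends to $\xi$ almost surely. If $F''(\xi)$ exists, then $\sqrt n(\bar X_n-\xi)$ is asymptotically normal with mean $-\sigma^2F''(\xi)/f$ and variance $1/(4f^2)$ (Theorem~\ref{thm:clt}).
\end{itemize}

The proofs view $(S_n)$ as a walk which smooths its own environment, and so digs a slowly widening cavity. A qualitatively similar picture was obtained for a different model, by scaling arguments and simulation, by \citet{pushy2026}. We borrow three classical ideas: energy estimates for truncated functions \citep{degiorgi1957}, the use of a principal eigenfunction to measure the cost of confinement \citep{dv1975}, and correctors \citep{kv1986}. Everything we need about them is proved below. Averaging the inputs goes back to \citet{brownlee1953} for the up-and-down design, and to \citet{ruppert1988} and \citet{polyak1992} for stochastic approximation.

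\section{Elementary properties of the design}

Put $A=\xi-a$, $B=b-\xi$, $\kappa=2f$ and $h(x)=2F(\xi+x)-1$. By \eqref{eq:ass} and the monotonicity of $F$, we have $h(x)=\kappa x+o(x)$ as $x\to0$, and there are $c_1\in(0,1]$ and $p>0$ such that
\begin{equation}\label{eq:h}
c_1x^2\le xh(x)\le Cx^2,\qquad (1\pm h(x))/2\ge p\qquad(-A\le x\le B).
\end{equation}
Here and below, $c$ and $C$ are positive constants which depend only on $F,a,b$ and on parameters declared to be fixed. The implied constants in almost sure estimates may be random.

We first make the design Markovian. A \emph{state} consists of a position $S\in\Z$, a carried value $x\in[-A,B]$, and stored values $K(s)\in[-A,B]$, $s\in\Z$. Given the history $\cF_{n-1}$, the step $Y_n=\pm1$ has mean $h(x_{n-1})$, and
\begin{equation}\label{eq:chain}
S_n=S_{n-1}+Y_n,\qquad x_n=\frac{x_{n-1}+K_{n-1}(S_n)}2,\qquad
K_n(S_n)=\begin{cases}x_n&\text{if }m=1,\\ x_{n-1}&\text{if }m=2.\end{cases}
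\end{equation}
The other stored values do not change. Both new values lie between $x_{n-1}$ and $K_{n-1}(S_n)$. An initial state is \emph{standard} if $S_0=0$, $K_0(s)=B$ for $s<0$, and $K_0(s)=-A$ for $s>0$.

\begin{proposition}
For $m=1$, the process $(S_n,X_{n+1}-\xi)_{n\ge0}$ is the position and carried value of the chain \eqref{eq:chain} with a standard initial state. For $m=2$, the same is true of $(S_{n+1}-S_1,X_{n+2}-\xi)_{n\ge0}$, given $Y_1$.
\end{proposition}

\begin{proof}
At each time $i\ge m-1$, store $X_{i+2-m}-\xi$ at the site $S_i$. The first line of \eqref{eq:rule} then averages with the value stored at the previous visit. A new site is entered by a step $+1$ if it lies above $S_{m-1}$, and by a step $-1$ if it lies below. So the other two lines average with the initial value of the site.
\end{proof}

A shift of time by one does not affect any of our results. From now on we therefore work with \eqref{eq:chain}, started from a standard state unless we say otherwise. The sites visited up to time $n$ form an interval $[-R_n^-,R_n^+]$, and $\rho_n=R_n^-+R_n^+$. By \eqref{eq:h}, arbitrarily long runs of equal steps occur, so $\rho_n\to\infty$ almost surely. Write $d_n=x_n-x_{n-1}$.

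\begin{lemma}\label{lem:id}
Let $\Phi$ be continuous, let $w:\Z\to\R$ be summable, and put $w_n=w(S_n)$. With $\sgn 0=0$, define
\begin{gather*}
\cE_n=\sum_s w(s)\Phi(K_n(s))+mw_n\Phi(x_n),\qquad W_n=\sum_s\sgn(S_n-s)\,w(s)\Phi(K_n(s)),\\
D_n=\Phi(x_n-d_n)+\Phi(x_n+d_n)-2\Phi(x_n).
\end{gather*}
Then, for every initial state and every sequence of steps,
\begin{align}
\cE_n-\cE_{n-1}&=m(w_n-w_{n-1})\Phi(x_{n-1})-w_nD_n,\label{eq:energy}\\
W_n-W_{n-1}&=Y_n\big[w_{n-1}\Phi(K_{n-1}(S_{n-1}))+w_n\Phi(K_{n-1}(S_n))\big].\label{eq:flux}
\end{align}
\end{lemma}

\begin{proof}
We have $x_{n-1}=x_n-d_n$ and $K_{n-1}(S_n)=x_n+d_n$. For either value of $m$, it follows that
\[
\Phi(K_n(S_n))-\Phi(K_{n-1}(S_n))+m\Phi(x_n)-m\Phi(x_{n-1})=-D_n,
\]
which gives \eqref{eq:energy}. In $W_n$ we may replace $K_n$ by $K_{n-1}$. The coefficient $\sgn(S_n-s)-\sgn(S_{n-1}-s)$ equals $Y_n$ for $s\in\{S_{n-1},S_n\}$ and vanishes otherwise. This gives \eqref{eq:flux}.
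\end{proof}

When we use $w=1$ or $w(s)=s$, the weight is restricted to a finite interval containing the path. For $w=1$ and $\Phi(x)=x$, \eqref{eq:energy} says that the \emph{mass} $\sum_sK_n(s)+mx_n$ is conserved. For $w=1$ and $\Phi(x)=x^2$ we have $D_n=2d_n^2$, and so
\begin{equation}\label{eq:diss}
\sum_{i=1}^n d_i^2\le C\rho_n .
\end{equation}

\section{Proof of full oscillation}

The main task of this section is to show that the stored values are close to zero throughout the visited interval, except near its ends.

We begin with a pathwise inequality. Given $\epsilon\in(0,1]$ and a sign, put
\[
\eta=c_1\epsilon/4,\qquad g(x)=(\pm x-\epsilon)_+,\qquad \Phi=g^2,
\]
so that $\pm h\Phi\ge4\eta\Phi$. Since $g$ is convex and non-negative, $\{g(K_{n-1}(S_n))-g(x_{n-1})\}^2\le2D_n$. Since $g$ is monotone, also $\{g(K_n(S_n))-g(x_n)\}^2\le2D_n$. Define $D_0$ by equality in the latter bound. If $\{g(y)-g(x)\}^2\le2D$, then
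\[
|\Phi(y)-\Phi(x)|\le2g(x)\sqrt{2D}+2D\le\eta\Phi(x)+4D/\eta .
\]
Apply this to both terms of \eqref{eq:flux}. Whenever $w\ge0$ and $|w_n-w_{n-1}|\le\eta w_{n-1}$, we obtain
\begin{equation}\label{eq:point}
\big|W_n-W_{n-1}-2Y_nw_{n-1}\Phi(x_{n-1})\big|\le4\eta w_{n-1}\Phi(x_{n-1})+\frac4\eta(w_{n-1}D_{n-1}+w_nD_n).
\end{equation}

The first lemma says that, over all time, a given site sees only a few large carried values.

\begin{lemma}\label{lem:local}
Let $\epsilon\in(0,1]$, $s_0\in\Z$ and $q\ge0$, and choose a sign. Start from any state such that $|S_0-s_0|\ge q$ and $\pm K_0(s)\le\epsilon$ for $|s-s_0|<q$; for $q=0$ this is no restriction. Then
\[
\E\,\#\{n\ge0:S_n=s_0,\ \pm x_n>2\epsilon\}\le C\epsilon^{-6}e^{-c\epsilon^2q},
\]
where $c$ and $C$ depend only on $F,a,b$.
\end{lemma}

\begin{proof}
Take $\Phi$ as above, $\lambda=\eta^2/16$ and $w(s)=e^{-\lambda|s-s_0|}$. Then $|w_n-w_{n-1}|\le2\lambda w_{n-1}$. Put $T=\E\sum_{n<N}w_n\Phi(x_n)$. By \eqref{eq:energy},
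\[
\E\,\cE_N+\E\sum_{n=1}^Nw_nD_n\le\cE_0+4\lambda T .
\]
Moreover $|W_n|\le\cE_n$ and $w_0D_0\le\cE_0$. Summing \eqref{eq:point} and taking expectations therefore gives
\[
8\eta T\le\cE_0+\E\,\cE_N+4\eta T+\frac8\eta\,\E\sum_{n=0}^Nw_nD_n\le\frac{17}{\eta}\cE_0+6\eta T .
\]
Thus $T\le9\eta^{-2}\cE_0$ for every $N$. By hypothesis $\cE_0\le C\lambda^{-1}e^{-\lambda q}$, and $w_n\Phi(x_n)\ge\epsilon^2$ at each of the times being counted.
\end{proof}

Next, the walk cannot go far into a region where the stored values are close to $B$.

\begin{lemma}\label{lem:wall}
Start from any state with $S_0\le s_1$ and $\Delta=\sum_{s\le s_1}(B-K_0(s))<\infty$. For $t\ge1$, with probability at least $1-e^{-t}$, we have $S_n\ge S_0-C(\Delta+t)$ at all times before the first visit to $s_1+1$.
\end{lemma}

\begin{proof}
Take the plus sign, $\epsilon=\min\{1,B/2\}$ and $w=1$. Before the visit to $s_1+1$, conservation of mass gives $\sum_{s\le s_1}(B-K_n(s))\le\Delta+C$. Hence the non-negative terms $\Phi(B)-\Phi(K_n(s))$, $s\le s_1$, have sum at most $C(\Delta+1)$. By \eqref{eq:energy} and the definition of $W_n$,
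\[
\sum_{i=0}^nD_i\le C(\Delta+1),\qquad |W_n-W_0-2\Phi(B)(S_n-S_0)|\le C(\Delta+1).
\]
So \eqref{eq:point} yields
\[
2\Phi(B)(S_n-S_0)\ge\sum_{i=1}^nZ_i-C(\Delta+1),\qquad Z_i=(2Y_i-4\eta)\Phi(x_{i-1}).
\]
Now $\E[Z_i\mid\cF_{i-1}]\ge4\eta\Phi(x_{i-1})$ and $|Z_i|\le3\Phi(x_{i-1})\le C$. As $e^{-y}\le1-y+y^2$ for $|y|\le1$, the process $\exp(-c\sum_{i\le n}Z_i)$ is a supermartingale when $c$ is small. The probability that it ever exceeds $e^t$ is at most $e^{-t}$.
\end{proof}

Together, these lemmas show that the walk must flatten a region before it can move far beyond it.

\begin{lemma}\label{lem:flat}
Fix $\epsilon\in(0,1]$. For all integers $s\ne0$ and $q\ge1$, the following holds with probability at least $1-Ce^{-cq}$. At every time $n$ from the first visit to $s+q^4\sgn s$ onwards, $|K_n(s)|\le\epsilon$, and $|x_n|\le\epsilon$ if $S_n=s$.
\end{lemma}

\begin{proof}
We may take $q$ large and, by symmetry, $s<0$. Let $J=[s-q,s+q]$. Let $\alpha_1$ be the time of the first visit to $s-q$, let $\alpha_j'$ be the first visit to $s+q+1$ after $\alpha_j$, and let $\alpha_{j+1}$ be the first visit to $s-q$ after $\alpha_j'$.

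Put $\Delta_n=\sum_{y\le s+q}(B-K_n(y))$. At time $\alpha_1$ the sites to the left of $J$ are untouched, so $\Delta_{\alpha_1}\le Cq$. During $[\alpha_j,\alpha_j']$, conservation of mass shows that $\Delta_n$ changes by at most $C$. During $[\alpha_j',\alpha_{j+1}]$, only its terms in $J$ change. Hence $\Delta_{\alpha_j}\le Cjq$ whenever $\alpha_j<\infty$. Apply Lemma~\ref{lem:wall} with $t=q$ at the times $\alpha_j$, $j\le q^2$. Outside an event of probability $q^2e^{-q}$, the walk stays above $s-Cq^3>s-q^4$ before time $\alpha'_{q^2}$.

Call $n$ \emph{bad} if $|S_n-s|\le q+1$ and $|x_n|>\epsilon/2$. By Lemma~\ref{lem:local}, the expected number of bad times is at most $Cq$ from any state. So there is an integer $L\le Cq$ such that, from any state, there are $L$ or more bad times with probability at most $1/2$. By the strong Markov property, there are $q^2$ or more with probability at most $2e^{-cq}$.

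Suppose that neither exceptional event occurs and that $s-q^4$ is visited. Then one of the disjoint time intervals $[\alpha_j-1,\alpha_j')$, $j\le q^2$, contains no bad time. Every site of $J$ is visited during $[\alpha_j,\alpha'_j)$, so \eqref{eq:chain} gives $|K_{\alpha_j'}|\le\epsilon/2$ on $J$. The first $\alpha_j'$ at which this bound holds is thus a stopping time which precedes the visit to $s-q^4$. At this stopping time, apply Lemma~\ref{lem:local} with level $\epsilon/2$, both signs, and $s_0\in\{s-1,s,s+1\}$. Outside a further event of probability $Ce^{-cq}$, from then on $|x_n|\le\epsilon$ whenever $|S_n-s|\le1$. By \eqref{eq:chain}, $|K_n(s)|\le\epsilon$ from then on as well.
\end{proof}

\begin{proposition}\label{prop:shape}
Almost surely, the following hold for every $\epsilon>0$.
\begin{enumerate}
\item[(a)] For large $n$, if $|x_n|>\epsilon$ then $S_n$ is within $\log^9n$ of $-R_n^-$ or $R_n^+$.
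\item[(b)] $\sum_{s=-R_n^-}^{R_n^+}|K_n(s)|=o(\rho_n)$, and $AR_n^+\sim BR_n^-\sim H\rho_n$.
\item[(c)] $\#\{i\le n:|x_i|>\epsilon\}=O(\rho_n^{3/2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the Borel--Cantelli lemma, the conclusion of Lemma~\ref{lem:flat} with $q=\lceil\log^2|s|\rceil$ holds for all but finitely many $s$. By Lemma~\ref{lem:local}, each remaining site is visited only finitely often with $|x_n|>\epsilon$. This proves (a) and, since $\epsilon$ is arbitrary, the first part of (b). Conservation of mass now gives $AR_n^+-BR_n^-=o(\rho_n)$. As $H=AB/(A+B)$, the rest of (b) follows. Finally, Lemma~\ref{lem:local} shows that $\sum_i(1+|S_i|)^{-3/2}\mathbf 1\{|x_i|>\epsilon\}$ has finite mean, which gives (c).
\end{proof}

We can now strengthen Christensen's non-convergence theorem.

\begin{theorem}\label{thm:cluster}
Under \eqref{eq:ass}, the set of limit points of $(X_n)$ is almost surely $[a,b]$.
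\end{theorem}

\begin{proof}
The set of limit points is closed. By symmetry, it suffices to show that a given $t\in[0,B)$ is almost surely a limit point of $(x_n)$. Fix $\epsilon\in(0,1]$, take $q$ large, and put $j=\lfloor q^5t/(B-t)\rfloor$.

Every site is visited, by Proposition~\ref{prop:shape}(b). Call $s<-q^5$ \emph{good} if $|K|\le\epsilon$ on $[s+q^4,s+q^5]$ at the first visit to $s$. By Lemma~\ref{lem:flat} and Fatou's lemma, there are infinitely many good sites with probability at least $1-Cq^5e^{-cq}$. At the first visit to a good site $s$, all sites to its left hold the value $B$. So, for large $q$,
\[
\mu=\Big(mx+\sum_{y=s-j}^{s+q^5}K(y)\Big)\Big/(m+j+q^5+1)\qquad\text{satisfies}\qquad|\mu-t|\le2\epsilon .
\]

Suppose that the walk now sweeps back and forth across $[s-j,s+q^5]$ forever. Then $\mu$ is conserved, and $d_n\to0$ by \eqref{eq:diss}. Eventually each value stored in the interval is one that was carried a bounded number of steps earlier. Hence $x_n\to\mu$. These dynamics are linear and finite-dimensional, so the convergence is uniform in the starting values. There is therefore a fixed word of steps, of length $L$ say, after which $|x_n-t|\le3\epsilon$. It has conditional probability at least $p^L$. By L\'evy's zero--one law, $|x_n-t|\le3\epsilon$ infinitely often, almost surely on the event that there are infinitely many good sites. Let $q\to\infty$ and then $\epsilon\to0$.
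\end{proof}

\section{Proof of the limit laws}

We bound the time that the walk needs to widen its range, from above and from below. The two bounds agree, and perturbing the lower one identifies the distribution of the inputs.

Fix $k\ge1$, and put
\[
\bY_i=(Y_{i+1},\dots,Y_{i+k}),\qquad u_i(j)=K_i(S_i+j)-x_i,\qquad\Gamma_i=\max_{|j|\le k}|u_i(j)| .
\]
All values carried or met during the $k$ steps after time $i$ lie within $\Gamma_i$ of $x_i$. For $\psi:\{-1,1\}^k\to\R$, let $\bar\psi$ be its uniform average. We write $a_i\simeq b_i$ if $\sum_{i<n}(a_i-b_i)=o(\rho_n^2)$ almost surely.

A martingale $M$ with bounded increments converges where $\langle M\rangle_\infty<\infty$, and is $o(\langle M\rangle_n)$ elsewhere, almost surely \citep[Sections 12.13--12.14]{williams1991}. We apply this to each residue class modulo $k$. If the $Z_i$ are uniformly bounded and $\cF_{i+k}$-measurable, then almost surely
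\begin{equation}\label{eq:slln}
\sum_{i<n}\big(Z_i-\E[Z_i\mid\cF_i]\big)=O(1)+o\Big(\sum_{i<n}\E[Z_i^2\mid\cF_i]\Big).
\end{equation}

\begin{lemma}\label{lem:avg}
Almost surely,
\begin{equation}\label{eq:second}
\kappa\sum_{i<n}x_i^2\sim\frac{H}{2m}\rho_n^2,\qquad\sum_{i<n}\Gamma_i^2=O(\rho_n).
\end{equation}
If $g$ is bounded and $g(x)=o(x^2)$ as $x\to0$, with $g(0)=0$, then $g(x_i)\simeq0$. For every $\psi$ and $|j|\le k$,
\begin{equation}\label{eq:avg}
\psi(\bY_i)x_i^2\simeq\bar\psi x_i^2,\qquad \psi(\bY_i)u_i(j)\simeq-2\kappa j\bar\psi x_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Use \eqref{eq:energy} with $w(s)=s$ and $\Phi(x)=x$. By Proposition~\ref{prop:shape}(b),
\[
m\sum_{i<n}Y_{i+1}x_i=\sum_ss\{K_n(s)-K_0(s)\}+mS_nx_n=\frac{A(R_n^+)^2+B(R_n^-)^2}2+o(\rho_n^2)\sim\frac H2\rho_n^2 .
\]
With \eqref{eq:slln} and \eqref{eq:h}, this shows that $\sum_{i<n}x_i^2$ is of exact order $\rho_n^2$. The claim about $g$ now follows from Proposition~\ref{prop:shape}(c). In particular $Y_{i+1}x_i\simeq x_ih(x_i)\simeq\kappa x_i^2$, which proves the first part of \eqref{eq:second}.

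If the $k$ steps after time $i$ all equal $+1$, then $K_i(S_i+j)=x_{i+j}+d_{i+j}$ for $1\le j\le k$, and similarly for $-1$. Each of these words has conditional probability at least $p^k$. Also $u_i(0)=(1-m)d_i$ for $i\ge1$. Hence
\begin{equation}\label{eq:gamma}
\Gamma_i^2\le d_i^2+C\,\E\Big[\sum_{l=1}^kd_{i+l}^2\Bigm|\cF_i\Big]\qquad(i\ge1).
\end{equation}
Take $Z_i=\sum_{l=1}^kd_{i+l}^2$ in \eqref{eq:slln}. Since $Z_i^2\le CZ_i$, we get $\sum_{i<n}\E[Z_i\mid\cF_i]\le2\sum_{i<n}Z_i+O(1)$. The second part of \eqref{eq:second} now follows from \eqref{eq:diss}.

By \eqref{eq:h}, $|\E[\psi(\bY_i)\mid\cF_i]-\bar\psi|\le C(|x_i|+\Gamma_i)$. We know that $|x_i|^3\simeq0$ and $\Gamma_i^2\simeq0$, and $|x_i|\Gamma_i\simeq0$ by the Cauchy--Schwarz inequality. So \eqref{eq:slln} gives the first part of \eqref{eq:avg}, and also
\[
\psi(\bY_i)u_i(j)\simeq\bar\psi\,u_i(j).
\]
We use this relation repeatedly to identify $u_i(j)$. By telescoping, $d_{i+1}\simeq0$. Hence $u_i(0)\simeq0$, and $u_i(1)+u_i(-1)\simeq0$ because $2d_{i+1}=u_i(Y_{i+1})$. For $0<|j|<k$,
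\[
u_i(j)\simeq u_{i+1}(j)=u_i(j+Y_{i+1})-d_{i+1}\simeq\tfrac12\{u_i(j+1)+u_i(j-1)\}.
\]
By induction, $u_i(j)\simeq ju_i(1)$ for $|j|\le k$. Finally, take $w=1$ and $\Phi(x)=x$ in \eqref{eq:flux}. Since $W_n-W_0=O(\rho_n)$,
\[
0\simeq Y_{i+1}\{2x_i+u_i(0)+u_i(Y_{i+1})\}\simeq2\kappa x_i^2+u_i(1).\qedhere
\]
\end{proof}

Thus the stored values near the walk are, on average, a linear function of the site. We next compute the response of \eqref{eq:chain} to an exactly linear profile. The recursion is linear and commutes with adding constants, so there are deterministic functions $\psi_j$ such that
\[
d_{i+k}=\sum_{|j|\le k}\psi_j(\bY_i)u_i(j).
\]
Put $\zeta=\sum_jj\psi_j$, and let $v_k$ be the uniform average of $\zeta^2$. By \eqref{eq:avg},
\begin{equation}\label{eq:corr}
\zeta(\bY_i)\,d_{i+k}\simeq-2\kappa v_kx_i^2 .
\end{equation}

\begin{lemma}\label{lem:corr}
We have $v_k\to m/2$ as $k\to\infty$.
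\end{lemma}

\begin{proof}
In this proof, the steps in \eqref{eq:chain} are independent fair signs and the values may be any real numbers. Starting from $S_0=0$, $x_0=0$ and $K_0(s)=s$, we have $v_n=\E d_n^2$.

Give $\R\oplus\ell^2(\Z)$ the norm $\|(x,K)\|^2=mx^2+\sum_jK(j)^2$, and let $e=(1,0)$. Let $T_y$ be the linear map which performs the step from $0$ to $y=\pm1$ and then recentres at the new position. By \eqref{eq:energy}, it lowers the squared norm by twice the square of the change in the carried value. The vectors
\[
\chi_n=\big(x_n-S_n,\ (K_n(S_n+j)-S_n-j)_{j\in\Z}\big)
\]
satisfy $\chi_0=0$ and $\chi_n=T_{Y_n}(\chi_{n-1}-Y_ne)$, and this application of $T_{Y_n}$ changes the carried value by $d_n$. Therefore
\[
\E\|\chi_n\|^2=\E\|\chi_{n-1}\|^2+m-2v_n .
\]
On the other hand, $\chi_n=-\sum_{l=1}^nY_lT_{Y_n}\cdots T_{Y_l}e$. Since $T_ye$ does not depend on $y$, the $l$th term is $Y_l$ times a function of later steps. The terms are thus orthogonal in mean square, and $\E\|\chi_n\|^2=a_1+\dots+a_n$, where $a_l=\E\|T_{Y_l}\cdots T_{Y_1}e\|^2$. Hence $2v_n=m-a_n$.

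To see that $a_n\to0$, run the recursion from $e$. All values lie in $[0,1]$, the mass is $m$, and $\sum_nd_n^2\le m/2$. Inequality \eqref{eq:gamma} holds here too, so $\sum_n\E\Gamma_n^2<\infty$ and $\Gamma_n\to0$ almost surely, for every $k$. Since $(2k+1)(x_n-\Gamma_n)\le m$, it follows that $x_n\to0$. By recurrence, each value stored before any given time is eventually overwritten, so $\sup_sK_n(s)\to0$. The squared norm is at most $m$ times the largest value, and bounded convergence gives $a_n\to0$.
\end{proof}

Now fix $\delta\in(0,1)$, and let $r\to\infty$ through the powers of $1+\delta$. Put
\[
I=\{i:r\le\rho_i<(1+\delta)r\},\qquad\beta=\frac{\kappa r}\pi,\qquad N=\frac{4\delta r^4}{\gamma^4}=\frac{\kappa H\delta r^4}{m\pi^2}.
\]
By \eqref{eq:second}, almost surely,
\begin{equation}\label{eq:window}
\kappa\sum_{i\in I}x_i^2=\Big(1+\frac\delta2+o(1)\Big)\frac{H\delta r^2}{m},\qquad\text{that is,}\qquad\sum_{i\in I}(\beta x_i)^2=\Big(1+\frac\delta2+o(1)\Big)N .
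\end{equation}
This limits the drift available to confine the walk, and hence the length of $I$.

\begin{lemma}\label{lem:upper}
Almost surely, $|I|\le(1+3\delta)^2(1+\delta/2+o(1))N$.
\end{lemma}

\begin{proof}
Let $J=(1+2\delta)r\,[-A,B]/(A+B)$, with midpoint $s_*$. By Proposition~\ref{prop:shape}(b), for large $r$ we have $S_i,S_{i+1}\in J$ for all $i\in I$. Put $L=(1+3\delta)r$ and $g(s)=\log\cos(\pi(s-s_*)/L)$. On $J$ we have $g=O(1)$, $g'=O(r^{-1})$, $g'''=O(r^{-3})$ and $g''+(g')^2=-\pi^2/L^2$. Taylor's formula and the inequality $hg'\le\{h^2+(g')^2\}/2$ give, for $i\in I$,
\[
g(S_{i+1})-g(S_i)\le\{Y_{i+1}-h(x_i)\}g'(S_i)+\frac{h(x_i)^2}2-\frac{\pi^2}{2L^2}+O(r^{-3}).
\]
Let $I'$ consist of the first $\lfloor r^5\rfloor$ elements of $I$, or all of $I$ if there are fewer. The sum of $\{Y_{i+1}-h(x_i)\}g'(S_i)$ over those $i\in I'$ with $S_i\in J$ is a sum of martingale differences with second moment $O(r^3)$. By Chebyshev's inequality and Borel--Cantelli, it is almost surely $O(r^{7/4})$. Summing over $I'$ and using $h(x_i)^2\simeq\kappa^2x_i^2$, we obtain
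\[
|I'|\Big(\frac{\pi^2}{L^2}+O(r^{-3})\Big)\le\frac{\pi^2}{r^2}\sum_{i\in I}(\beta x_i)^2+o(r^2).
\]
By \eqref{eq:window}, the stated bound holds for $|I'|$. As this bound is $O(r^4)$, eventually $I'=I$.
\end{proof}

The opposite bound comes from \eqref{eq:energy}.

\begin{lemma}\label{lem:lower}
Fix $G(z)=1+z^2+\varphi(z)$, where $\varphi\in C_c^1(\R)$ and $|\varphi|\le1/2$, and put $Q=\int_\R dz/G(z)$. Almost surely,
\[
\sum_{i\in I}G(\beta x_i)\ge\big(2\pi/Q-o(1)\big)N .
\]
\end{lemma}

\begin{proof}
Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(x)=\beta/G(\beta x)$. Then $0\le\Phi(x)\le Q|x|$, and $\Phi(B)/B+\Phi(-A)/A\to Q$ as $r\to\infty$. By \eqref{eq:energy} with $w=1$ and Proposition~\ref{prop:shape}(b), if $\rho_n$ is of order $r$, then
\[
\sum_{i=1}^nD_i=R_n^-\Phi(B)+R_n^+\Phi(-A)+o(r)=HQ\rho_n+o(r).
\]
Put $G_i=\int_{-1}^1(1-|t|)\,G(\beta x_{i+k}+t\beta d_{i+k})\,dt$. By Jensen's inequality,
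\[
D_{i+k}=d_{i+k}^2\int_{-1}^1(1-|t|)\,\Phi''(x_{i+k}+td_{i+k})\,dt\ge\beta d_{i+k}^2/G_i .
\]
Consequently
\begin{equation}\label{eq:cs1}
\sum_{i\in I}d_{i+k}^2/G_i\le\pi HQ\delta/\kappa+o(1).
\end{equation}

We claim that
\begin{equation}\label{eq:cs2}
\sum_{i\in I}\zeta(\bY_i)^2G_i=v_k\sum_{i\in I}G(\beta x_i)+o(r^4).
\end{equation}
Recall that $|I|=O(r^4)$, $\sum_Ix_i^2=O(r^2)$ and $\sum_I\Gamma_i^2=O(r)$. First,
\[
|G_i-G(\beta x_i)|\le C\beta\Gamma_i(1+\beta|x_i|+\beta\Gamma_i),
\]
and by Cauchy--Schwarz the sum of these errors over $I$ is $O(r^{7/2})$. Second, $\sum_I\{\zeta(\bY_i)^2-v_k\}\beta^2x_i^2=o(r^4)$ by \eqref{eq:avg}. It remains to sum the bounded variables $Z_i=\{\zeta(\bY_i)^2-v_k\}\{1+\varphi(\beta x_i)\}$. Their conditional means given $\cF_i$ contribute at most $C\sum_I(|x_i|+\Gamma_i)=O(r^3)$ in absolute value. Doob's inequality on each residue class modulo $k$ shows that
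\[
\prob\Big(\max_{n\le r^5}\Big|\sum_{i\le n}\big(Z_i-\E[Z_i\mid\cF_i]\big)\Big|>r^3\Big)\le C/r,
\]
which is summable along our values of $r$. Lemma~\ref{lem:upper}, applied to $I$ and the earlier windows, gives $I\subset[0,r^5]$ eventually. This proves \eqref{eq:cs2}.

By \eqref{eq:corr} and \eqref{eq:window}, $|\sum_I\zeta(\bY_i)d_{i+k}|\ge2v_kH\delta r^2/m-o(r^2)$. By Cauchy--Schwarz, the square of this sum is at most the product of the left sides of \eqref{eq:cs1} and \eqref{eq:cs2}. For $k$ with $v_k>0$, it follows that
\[
\sum_{i\in I}G(\beta x_i)\ge\frac{4v_k\kappa H\delta r^4}{\pi m^2Q}-o(r^4)=\Big(\frac{4\pi v_k}{mQ}-o(1)\Big)N .
\]
The left side does not depend on $k$, so Lemma~\ref{lem:corr} completes the proof.
\end{proof}

\begin{theorem}\label{thm:law}
Assume \eqref{eq:ass}, and let $\nu(dz)=\frac2\pi(1+z^2)^{-2}dz$. This is the law of $T/\sqrt3$, where $T$ has Student's distribution with three degrees of freedom. Almost surely,
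\[
\frac{\rho_n}{n^{1/4}}\to\gamma,\qquad\frac1{\sqrt n}\sum_{i=1}^n(X_i-\xi)^2\to2\sigma^2,
\]
and, for all bounded continuous $\varphi$,
\[
\frac1n\sum_{i=1}^n\varphi\Big(\frac{i^{1/4}(X_i-\xi)}{\sigma}\Big)\to\int\varphi\,d\nu .
\]
\end{theorem}

\begin{proof}
In this proof the implied constants are deterministic and independent of the small number $\delta$. Each estimate holds almost surely once $r$ or $n$ is large.

Apply Lemma~\ref{lem:lower} with $G(z)=1+z^2$, for which $Q=\pi$, and subtract \eqref{eq:window}. This gives $|I|\ge(1-\delta)N$. With Lemma~\ref{lem:upper}, we get $|I|=(1+O(\delta))N$. Summing over the windows yields $n=(1+O(\delta))\rho_n^4/\gamma^4$. Letting $\delta\to0$ along a sequence proves the first limit. The second follows from \eqref{eq:second}, since $H\gamma^2/(2m\kappa)=2\sigma^2$.

Now fix $\varphi\in C_c^1(\R)$, and apply Lemma~\ref{lem:lower} with $G(z)=1+z^2+t\varphi(z)$, where $t=\pm\sqrt\delta$. Expanding $1/G$ gives $2\pi/Q=2+t\int\varphi\,d\nu+O(\delta)$. We already know that $\sum_I\{1+(\beta x_i)^2\}=(2+O(\delta))N$. Hence
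\[
t\sum_{i\in I}\varphi(\beta x_i)\ge\Big(t\int\varphi\,d\nu-O(\delta)\Big)N .
\]
Using both signs of $t$, we see that the average of $\varphi(\beta x_i)$ over $I$ is $\int\varphi\,d\nu+O(\sqrt\delta)$. For $i\in I$, the first limit gives $i^{1/4}/\sigma=(1+O(\delta))\beta$, so $\varphi(i^{1/4}x_i/\sigma)=\varphi(\beta x_i)+O(\delta)$. Sum over the windows up to time $n$, noting that the last one has $O(\delta n)$ elements, and let $\delta\to0$. This proves the third limit for a countable dense family of compactly supported $\varphi$. That suffices, because $\nu$ is a probability measure.
\end{proof}

Theorem~\ref{thm:law} describes an input chosen at random among the first $n$. We expect $n^{1/4}(X_n-\xi)/\sigma$ itself to have the limit law $\nu$, but we do not prove this.

\section{Proof of consistency}

Time averages do not exclude exceptional sample sizes at which the last input is likely to be far from $\xi$. To rule these out, we show that the walk is unlikely to be near an end of its range at any prescribed large time.

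\begin{theorem}\label{thm:prob}
Under \eqref{eq:ass}, $X_n\to\xi$ in probability. Moreover, the probability that the index $n$ is unbalanced tends to zero.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:shape}(a) and symmetry, both claims follow once we show that
\[
\prob(S_n\le-R_n^-+\log^9n)\to0 .
\]
Put $\epsilon_n=n^{-1/20}$ and $k_n=\lfloor n^{1/30}\rfloor$. Construct the chain from independent uniform variables $U_i$, with $Y_i=+1$ exactly when $U_i\le(1+h(x_{i-1}))/2$. Let $Z_i=+1$ if $U_i\le1/2$, and $Z_i=-1$ otherwise. We discard three events whose probabilities tend to zero.

The first is that $S_i\le-n^{1/5}$ and $x_i<-2\epsilon_n$ for some $i\ge0$. Since $K_0=B$ on the negative sites, Lemma~\ref{lem:local} applies to each $s_0<0$ with the minus sign and $q=|s_0|$. So this event has probability at most $C\epsilon_n^{-6}\sum_{q\ge n^{1/5}}e^{-c\epsilon_n^2q}\to0$. The second is that $x_{i-1}\ge-2\epsilon_n$ and $Y_i<Z_i$ for some $i\in(n-k_n,n]$. By \eqref{eq:h}, this has probability $O(k_n\epsilon_n)\to0$. The third is that $R_n^-<2n^{1/5}$. Its probability tends to zero by Proposition~\ref{prop:shape}(b) and Theorem~\ref{thm:law}.

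Suppose that none of these events occurs, that $n$ is large, and that $S_n\le-R_n^-+\log^9n$. Then the walk is below $-n^{1/5}$ throughout $[n-k_n,n]$, so $Y_i\ge Z_i$ for $n-k_n<i\le n$. Therefore
\[
\max_{j\le k_n}\sum_{i=n-j+1}^nZ_i\le\max_{j\le k_n}(S_n-S_{n-j})\le S_n+R_n^-\le\log^9n .
\]
The left side is the maximum of a simple symmetric random walk with $k_n$ steps. By the reflection principle, it is this small with probability $O(k_n^{-1/2}\log^9n)\to0$.
\end{proof}

Averaging the inputs removes the almost sure oscillation as well.

\begin{theorem}\label{thm:clt}
Under \eqref{eq:ass}, $\bar X_n=n^{-1}\sum_{i=1}^nX_i\to\xi$ almost surely. If $F$ is also twice differentiable at $\xi$, then
\[
\sqrt n\,(\bar X_n-\xi)\ \xrightarrow{\ d\ }\ \mathrm N\Big(-\frac{\sigma^2F''(\xi)}f,\ \frac1{4f^2}\Big).
\]
\end{theorem}

\begin{proof}
The first claim follows from the second limit in Theorem~\ref{thm:law} and Cauchy--Schwarz. The martingale $M_n=S_n-\sum_{i<n}h(x_i)$ has bounded increments, and $\langle M\rangle_n/n=1-n^{-1}\sum_{i<n}h(x_i)^2\to1$ almost surely. These two properties imply $M_n/\sqrt n\to\mathrm N(0,1)$ in distribution \citep[Corollary 3.1]{hall1980}. Since $h(x)=\kappa x+F''(\xi)x^2+o(x^2)$, Lemma~\ref{lem:avg} and Theorem~\ref{thm:law} give
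\begin{equation}\label{eq:linear}
\kappa\sum_{i<n}x_i=S_n-M_n-2\sigma^2F''(\xi)\sqrt n+o(\sqrt n)
\end{equation}
almost surely. As $|S_n|\le\rho_n=O(n^{1/4})$ and $\kappa=2f$, the result follows.
\end{proof}

\begin{remark}
These results also settle the convergence problem left open by \citet[Section 4]{csh2023}. In a probit or logistic model satisfying \eqref{eq:ass}, the normalised information matrix is $J_n=n^{-1}\sum_{i\le n}\omega(X_i)(1,X_i)^\top(1,X_i)$, with $\omega$ smooth and positive. Almost surely,
\[
J_n\to\omega(\xi)(1,\xi)^\top(1,\xi),\qquad\sqrt n\,\det J_n\to2\sigma^2\omega(\xi)^2 .
\]
The first limit follows from Theorem~\ref{thm:law}. For the second, note that centring the inputs at $\xi$ does not change the determinant. By Lemma~\ref{lem:avg} and Theorem~\ref{thm:law}, $\sum_{i\le n}\omega(X_i)(X_i-\xi)^2\sim2\sigma^2\omega(\xi)\sqrt n$. Also $\sum_{i\le n}\omega(X_i)(X_i-\xi)=o(n^{3/4})$, by \eqref{eq:linear} and the Azuma--Hoeffding inequality for $M_n$. So $J_n$ converges, but its limit is singular.
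\end{remark}

For sensitivity testing, the conclusion is that the Langlie design does not need a parametric model to estimate the median. The last input is consistent, although not strongly so. The average input is strongly consistent, and its limiting variance $1/(4f^2)$ is that of the Robbins--Monro procedure with the best choice of gain \citep{sacks1958}, with no knowledge of $f$ required. Its asymptotic bias vanishes when $F''(\xi)=0$, as it does for every smooth symmetric sensitivity distribution.

\end{document}
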